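\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\setenumerate[1]{label=(\roman*),leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\pref}{\succsim}
\newcommand{\cost}{\operatorname{cost}}

\title{Extending the AL Method to Any Fixed Number of Agents:\\
An Algorithm and an ETH-Tight Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents rank $m$ indivisible objects, and some of the objects are to be allocated so that the outcome is envy-free in the sense of stochastic dominance. For two agents, the AL method and its generalization GAL find a maximal envy-free assignment, which is complete whenever this is possible. Aziz (2014) asked for an extension to a constant number $n$ of agents. For every fixed $n$, we compute a maximal envy-free assignment in time $O(m^2\log m)$, even with indifferences. Under strict preferences, no envy-free assignment Pareto dominates it. For any constant $\gamma$, a polynomial-time version also allocates at least $\min\{m,\gamma\log m\}$ objects whenever a complete envy-free assignment exists.

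Our main result is that this logarithmic guarantee is optimal under the Exponential Time Hypothesis (ETH). For every fixed $n\ge3$, even on strict profiles that admit a complete envy-free assignment, no polynomial-time algorithm can guarantee to allocate $\omega(\log m)$ objects without envy unless ETH fails, or $m^{\varepsilon}$ objects unless P${}={}$NP. For $n\ge4$ this holds even on profiles that admit an envy-free and Pareto optimal assignment.
\end{abstract}

\section{Introduction}

Heirs, business partners and other parties often have to divide indivisible objects without using money, and with no information beyond their rankings of the objects. In the \emph{assignment problem}, each agent $i$ in $N=\{1,\dots,n\}$ has a weak order $\pref_i$ over a set $O$ of $m$ objects. An assignment is \emph{envy-free} (EF) if no agent envies another, whatever positive additive utilities lie behind the rankings. It may be impossible to allocate all the objects in this way, so some may have to stay in a \emph{contested pile}. One would like the pile to be small.

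For two agents with strict preferences, the AL method of \citet{BKK14} solves this problem in rounds. \citet{Aziz14} extended it to weak preferences. His algorithm GAL returns an EF assignment with four properties. The assignment is maximal, it is not Pareto dominated by another EF assignment, it is locally Pareto optimal (LPO), and it is complete if any EF assignment is. He showed that these guarantees cannot all be met in polynomial time for an arbitrary number of agents unless P${}={}$NP, and he left open the extension to a constant number of agents.

\citet{ASW16,ASW24} later proved that deciding whether a complete EF assignment exists is NP-complete for three agents. This rules out the exact form of the fourth guarantee. A method with a contested pile, however, is expected to leave some objects over, and their theorem is compatible with a method that allocates 99\% of the objects whenever all can be allocated. So how much can a method for three or more agents promise to allocate, and which of the other guarantees can it keep?

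We first give an algorithm, MAL, for any fixed number of agents.

\begin{theorem}\label{thm:alg}
Fix $n$. Given weak preferences and an integer $k$ with $0\le k\le m/n$, MAL runs in time $2^{O(k)}m+O(m^2\log m)$ and returns a maximal EF assignment. If preferences are strict, no EF assignment Pareto dominates it. If a complete EF assignment exists, every agent receives at least $k$ objects.
\end{theorem}

For any constant $\gamma$, the choice $k=\min\{\lfloor m/n\rfloor,\lceil\gamma\log m\rceil\}$ gives a polynomial-time algorithm that allocates at least $\min\{m,\gamma\log m\}$ objects whenever all can be allocated. This is very far from the $m$ objects that GAL guarantees to two agents. Our main result says that, under the Exponential Time Hypothesis (ETH), nothing better is possible.

\begin{theorem}\label{thm:main}
Fix $n\ge3$. Suppose that a polynomial-time algorithm returns an EF assignment with at least $\varphi(m)$ allocated objects on every strict $n$-agent profile that admits a complete EF assignment.
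\begin{enumerate}
\item If $\varphi(m)\ge m^{\varepsilon}$ for some $\varepsilon>0$ and all large $m$, then P${}={}$NP.
\item If $\varphi(m)/\log m\to\infty$, then ETH fails.
\end{enumerate}
For $n\ge4$, both statements hold even if the guarantee is required only on strict profiles that admit an EF and Pareto optimal assignment.
\end{theorem}

Thus the arrival of a third agent reduces the achievable guarantee from all the objects to logarithmically many. In particular, the largest number of objects that three agents can receive without envy is NP-hard to approximate within $m^{1-\varepsilon}$.

The difficulty in the proof is that an algorithm may discard whichever objects make an instance hard. We prevent this in two steps. Almost all the objects become usable only if one particular object goes to agent~1. A chain of envy constraints then ensures that giving it to him forces the entire hard part of the instance to be allocated.

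We also show why Theorem~\ref{thm:alg} makes no further efficiency claims.

\begin{theorem}\label{thm:other}
\leavevmode
\begin{enumerate}
\item For every $n\ge3$ there is a strict profile in which no maximal EF assignment is LPO.
\item For every fixed $n\ge3$ it is NP-hard to decide whether a strict profile admits an EF and Pareto optimal assignment.
\item For every fixed $n\ge5$ and weak preferences, it is NP-hard to compute an EF assignment that no EF assignment Pareto dominates.
\end{enumerate}
\end{theorem}

\section{Related work}

The fairness notion used here is called necessary envy-freeness by \citet{BEL10} and SD envy-freeness by \citet{AGMW15}. Both papers study the existence of complete assignments and prove hardness when the number of agents is unbounded. The closest work to ours is that of \citet{ASW16,ASW24}. Besides proving hardness for three agents, \citet{ASW16} minimize the number of deleted objects for two agents. We know of no earlier inapproximability result for the number of allocated objects in this model with a fixed number of agents.

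For two agents, EF coincides with proportionality relative to the allocated objects. \citet{DHS21} show that a largest proportional partial assignment can be found in polynomial time for three agents with strict preferences. By Theorem~\ref{thm:main}, the two notions behave very differently as soon as they cease to coincide. \citet{BKLS25} study the size of envy-free partial allocations under cardinal utilities, with the number of agents part of the input.

\citet{GSV19} give a polynomial-time algorithm for envy-free assignments in which each agent gets one object. That is the problem faced in a first round that starts from the empty assignment. In later rounds only some comparisons between agents matter, much as in the local envy-freeness of \citet{Bey19}. To carry out such a round, we combine repeated deletion of unusable objects, in the spirit of Gan et al., with the color coding of \citet{AYZ95}.

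\section{Preliminaries}

We write $\succ_i$ and $\sim_i$ for the strict and indifference parts of $\pref_i$, and we list objects from best to worst. An \emph{assignment} $p$ consists of disjoint sets $p(1),\dots,p(n)\subseteq O$. It is \emph{complete} if they cover $O$. We write $p\subseteq q$ if $p(i)\subseteq q(i)$ for all $i$. A set $U\subseteq O$ is an \emph{upper set} of $i$ if $o\in U$ and $o'\pref_i o$ imply $o'\in U$.

\begin{definition}[SD and EF]
For $A,B\subseteq O$, we write $A\pref_i^{SD}B$ if $|A\cap U|\ge|B\cap U|$ for every upper set $U$ of $i$. An assignment $p$ is \emph{EF} if $p(i)\pref_i^{SD}p(j)$ for all $i,j\in N$. An EF assignment is \emph{maximal} if no other EF assignment contains it.
\end{definition}

\begin{definition}[Efficiency]
An assignment $q$ \emph{weakly dominates} $p$ if $q(i)\pref_i^{SD}p(i)$ for all $i$. It \emph{Pareto dominates} $p$ if, in addition, $p$ does not weakly dominate $q$. An assignment is \emph{Pareto optimal} if no assignment Pareto dominates it, and \emph{LPO} if no assignment of the same set of objects does.
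\end{definition}

A Pareto optimal assignment is complete. Under strict preferences, a complete assignment is Pareto optimal if it results from \emph{sequential picking}, in which the agents take turns in some sequence and each takes his best remaining object \citep{BK05}.

In an EF assignment all agents get the same number of objects. We call this number the \emph{depth}. Let $\cost(p)$ be the sum, over $i\in N$ and $o\in p(i)$, of the index of the indifference class of $o$ in $\pref_i$, where the best class has index~1. For sets of equal size, $A\pref_i^{SD}B$ means that for each $t$ the $t$-th best object of $A$ is at least as good as the $t$-th best object of $B$. Hence Pareto domination at equal depth strictly lowers the cost.

\begin{definition}[Truncation]
An assignment $p\subseteq q$ is a \emph{truncation} of $q$ to depth $d$ if, for every $i$, $|p(i)|=d$ and $o\pref_i o'$ for all $o\in p(i)$ and $o'\in q(i)\setminus p(i)$.
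\end{definition}

\begin{lemma}\label{lem:trunc}
Let $p$ be a truncation of an EF assignment $q$ to depth $d$. Then $p$ is EF, and it weakly dominates every EF assignment of depth $d$ that $q$ weakly dominates.
\end{lemma}
\begin{proof}
If an upper set $U$ of $i$ meets $q(i)\setminus p(i)$, it contains $p(i)$. Therefore
\begin{equation}\label{eq:trunc}
|p(i)\cap U|=\min\{d,\,|q(i)\cap U|\}.
\end{equation}
It follows that $p(i)\pref_i^{SD}A$ whenever $|A|=d$ and $q(i)\pref_i^{SD}A$. This gives the second claim. Taking $A=p(j)$ gives the first.
\end{proof}

A set $B$ is a \emph{common block} of agents $i\ne j$ if there is a set $U$, disjoint from $B$, such that $U$ and $U\cup B$ are upper sets of both agents. If $S\subseteq B$ and $U\cup S$ is an upper set of $i$, then $S$ is an \emph{initial segment} and $B\setminus S$ a \emph{final segment} of $B$ for $i$.

\begin{lemma}\label{lem:block}
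In an EF assignment, agents $i$ and $j$ get equally many objects from each common block. Agent $i$ gets at least as many objects as $j$ from each of $i$'s initial segments of the block, and at most as many from each of $i$'s final segments. In particular, an object that forms a common block by itself goes to neither agent.
\end{lemma}
\begin{proof}
Applying EF to both agents shows that they get equally many objects from $U$ and equally many from $U\cup B$. Compare these equalities with the EF inequality of $i$ for $U\cup S$.
\end{proof}

All algorithms are deterministic. By the sparsification lemma of \citet{IPZ01}, ETH implies that for some $\delta_0>0$, satisfiability of 3-CNF formulas with $\lambda$ literal occurrences cannot be decided in time $O(2^{\delta_0\lambda})$. This is the only consequence of ETH that we use.

\section{MAL --- Multi-agent AL}

Like AL, the algorithm gives every agent one more object in each round and maintains EF throughout. Since a conflict between two agents may now depend on what the others receive, the $n$ objects of a round are chosen together. An \emph{extension} of an EF assignment $p$ is a tuple $x=(x_1,\dots,x_n)$ of distinct unallocated objects such that
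\begin{itemize}
\item $o\pref_i x_i$ for all $i$ and all $o\in p(i)$, and
\item the assignment $p+x$, which adds $x_i$ to each $p(i)$, is EF.
\end{itemize}

The first $k$ rounds are planned jointly. For an EF assignment $p$ of depth $k\ge1$, let $V_i(p)$ be the set of objects that $i$ strictly prefers to a worst object of $p(i)$. We call $p$ \emph{$k$-shallow} if $|V_i(p)|\le n(k-1)$ for all $i$. Break the ties of each agent arbitrarily, let $L_i$ consist of the first $\min\{m,(n^2+n)k\}$ objects of $i$, and put $L=\bigcup_iL_i$.

\begin{algorithm}[ht]
\caption{MAL}
\begin{algorithmic}[1]
\REQUIRE $(N,O,\pref)$ and an integer $k$ with $0\le k\le m/n$
\STATE $p\leftarrow$ the empty assignment
\IF{$k\ge1$ and some $k$-shallow assignment uses only objects of $L$}
\STATE $p\leftarrow$ such an assignment of minimum cost
\ENDIF
\WHILE{$p$ has an extension}
\STATE $x\leftarrow$ an extension that minimizes $\cost(p+x)$
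\STATE $p\leftarrow p+x$
\ENDWHILE
\RETURN $p$ \COMMENT{the unallocated objects form the contested pile}
\end{algorithmic}
\end{algorithm}

\begin{example}\label{ex}
Let $k=0$ and consider the profile
\begin{align*}
\pref_1:&\quad a,\ c,\ b',\ a',\ b,\ c'\\
\pref_2:&\quad b,\ c,\ a',\ b',\ a,\ c'\\
\pref_3:&\quad c,\ a,\ b',\ c',\ a',\ b.
\end{align*}
Round 1 allocates $(a,b,c)$. In round 2, agent 1 cannot take $b'$, since he would then hold two of agent 3's top three objects. The only extension is $(a',b',c')$, and the contested pile is empty.
\end{example}

\begin{lemma}\label{lem:round}
In time $2^{O(n\log n)}m\log m$ one can find a minimum-cost extension of an EF assignment $p$, or determine that there is no extension.
\end{lemma}
\begin{proof}
Call an upper set $U$ of $i$ \emph{$(i,j)$-tight} if $|p(i)\cap U|=|p(j)\cap U|$. The set $O$ is always tight. Let $\rho_{ij}(o)$ be the size of the smallest $(i,j)$-tight set containing $o$. Note that $o\pref_i o'$ implies $\rho_{ij}(o)\le\rho_{ij}(o')$. As $p$ is EF, agent $i$ envies $j$ in $p+x$ exactly when some $(i,j)$-tight set contains $x_j$ but not $x_i$. The upper sets of $i$ are nested, so $p+x$ is EF if and only if
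\begin{equation}\label{eq:round}
\rho_{ij}(x_i)\le\rho_{ij}(x_j)\qquad\text{for all }i\ne j.
\end{equation}

Fix a coloring $\chi:O\to N$. An extension $y$ \emph{respects} $\chi$ if $\chi(y_i)=i$ for all $i$. Let $A_i$ be the set of unallocated objects of color $i$ that $i$ does not strictly prefer to any object of $p(i)$. Repeat the following step while all $A_i$ are nonempty. For each $i$, let $x_i$ be a best object of $A_i$ for $i$. If \eqref{eq:round} holds, stop. Otherwise choose a violated pair $(i,j)$ and delete $x_j$ from $A_j$.

Every extension $y$ that respects $\chi$ satisfies $y_i\in A_i$ for all $i$ throughout. Indeed, when $x_j$ is deleted we have $x_i\pref_i y_i$, and so
\[\rho_{ij}(y_j)\ge\rho_{ij}(y_i)\ge\rho_{ij}(x_i)>\rho_{ij}(x_j),\]
which shows that $y_j\ne x_j$. Hence, if some $A_i$ becomes empty, no extension respects $\chi$. Otherwise the final $x$ is an extension, since its objects have distinct colors. It is cheapest among those that respect $\chi$. There are at most $m$ deletions, so the procedure takes time $O(n^2m)$.

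\citet{NSS95} construct, in time $2^{O(n)}m\log m$, a family of $2^{O(n)}\log m$ maps $O\to N$ such that every set of $n$ objects is mapped injectively by one of them. Compose these maps with all permutations of $N$. Every extension respects one of the resulting colorings, so it suffices to run the procedure for each coloring and keep the cheapest result.
\end{proof}

\begin{lemma}\label{lem:start}
The assignment with which MAL enters the while loop is not Pareto dominated by any EF assignment of the same depth. If a complete EF assignment exists, this depth is $k$.
\end{lemma}
\begin{proof}
Both claims are trivial for $k=0$, so let $k\ge1$. We first show that every $k$-shallow assignment $p$ can be moved into $L$ at no cost. Put $V=\bigcup_iV_i(p)$. Since $V_i(p)\subseteq L_i$, we have $V\subseteq L$.

Suppose that $o\in p(i)\setminus L$. Then $o\notin V$, so $o$ is a worst object of $p(i)$. Moreover, $L_i$ has $(n^2+n)k$ objects, all at least as good for $i$ as $o$. At most $n^2(k-1)+nk$ of them are in $V$ or allocated. Choose an unallocated $o'\in L_i\setminus V$. Then $o'\sim_i o$, and replacing $o$ by $o'$ changes neither the cost nor any set $V_j(p)$. The replacement also preserves EF. An upper set of an agent $j$ either lies in $V_j(p)$, where nothing has changed, or contains all $k$ objects of $j$. Repeating the replacement moves $p$ into $L$.

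Consequently, if any $k$-shallow assignment exists, MAL selects one of minimum cost among all of them. An EF assignment of depth $k$ that Pareto dominated it would be $k$-shallow and cheaper. If no $k$-shallow assignment exists, MAL starts at depth $0$. This proves the first claim.

Finally, let $p$ be a truncation to depth $k$ of a complete EF assignment $q$. In $q$, agent $i$ holds at most $k-1$ objects of his upper set $V_i(p)$. By EF, so does every other agent. As $q$ is complete, $|V_i(p)|\le n(k-1)$. Thus $p$ is $k$-shallow.
\end{proof}

\begin{proposition}\label{prop:maximal}
MAL returns a maximal EF assignment.
\end{proposition}
\begin{proof}
The current assignment $p$ is always EF. We show that it is a truncation of every EF assignment $q\supseteq p$.

Suppose this fails on entering the loop. Then some $o\in q(i)\setminus p(i)$ is strictly better for $i$ than an object of $p(i)$. Let $p'$ be a truncation of $q$ to the depth of $p$. By Lemma~\ref{lem:trunc}, $p'$ is EF and weakly dominates $p$. By \eqref{eq:trunc} with $U=\{o':o'\pref_i o\}$, agent $i$ is strictly better off in $p'$. This contradicts Lemma~\ref{lem:start}.

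Now suppose the claim holds for $p$, MAL chooses $x$, and $q\supseteq p+x$ is EF. Let $y_i$ be a best object of $q(i)\setminus p(i)$ for $i$. Then $p+y$ is a truncation of $q$, so $y$ is an extension of $p$ by Lemma~\ref{lem:trunc}. We have $y_i\pref_i x_i$ for all $i$, and $x$ is cheapest, so $y_i\sim_i x_i$ for all $i$. Hence $p+x$ is a truncation of $q$ too.

If the final $p$ were properly contained in an EF assignment $q$, the same construction would give an extension $y$ of $p$, and the loop would not have ended.
\end{proof}

\begin{proposition}\label{prop:undom}
Under strict preferences, no EF assignment Pareto dominates the outcome of MAL.
\end{proposition}
\begin{proof}
We show that no other EF assignment of the same depth weakly dominates the current $p$. Under strict preferences, assignments that weakly dominate each other are equal. So the claim holds on entering the loop, by Lemma~\ref{lem:start}.

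Suppose it holds for $p$, MAL chooses $x$, and an EF assignment $q$ of the same depth as $p+x$ weakly dominates $p+x$. By Lemma~\ref{lem:trunc}, the truncation of $q$ to the depth of $p$ equals $p$. Thus $q=p+y$ for an extension $y$. Comparing worst objects gives $y_i\pref_i x_i$ for all $i$. Since $x$ is cheapest, $y=x$.

If an EF assignment $q$ of any depth weakly dominates the final $p$, its truncation to the depth of $p$ again equals $p$. Then $q\supseteq p$, and $q=p$ by Proposition~\ref{prop:maximal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For fixed $n$ there are $(n+1)^{|L|}=2^{O(k)}$ assignments within $L$, and each can be tested in time $O(m)$. The loop performs $O(m)$ searches, each in time $O(m\log m)$ by Lemma~\ref{lem:round}. The guarantees follow from Lemma~\ref{lem:start} and Propositions~\ref{prop:maximal} and~\ref{prop:undom}.
\end{proof}

\section{The logarithmic barrier}

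An instance of \emph{three-dimensional matching} (3DM) consists of disjoint sets $X,Y,Z$ of a common size $\mu\ge1$ and a set $T\subseteq X\times Y\times Z$. We assume that each element lies in some triple. A \emph{perfect matching} is a set of $\mu$ disjoint triples. We need a linear-size version of the classical reduction to 3DM \citep{GJ79}. The use of three rotated copies is also well known \citep[cf.][]{DF86}, and we include the argument only for completeness.

\begin{lemma}\label{lem:3dm}
A 3-CNF formula with $\lambda$ literal occurrences can be turned in polynomial time into a 3DM instance with $11\lambda$ triples that has a perfect matching if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
For a variable with $d$ occurrences, take a ring of $2d$ elements colored alternately 1 and 2. Each of the $2d$ links of the ring forms a triple with a new element of color 0, called its \emph{tip}. Disjoint triples can cover the ring only by using all odd links or all even links. Reserve a distinct even tip for each positive occurrence and a distinct odd tip for each negative occurrence. For each clause, take two new elements of colors 1 and 2, which form a triple with the tip of each literal of the clause. The formula is satisfiable if and only if disjoint triples can cover all elements of colors 1 and 2.

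Take three copies of this system of $3\lambda$ triples, with the colors shifted by $0$, $1$ and $2$ modulo 3. For each of the $2\lambda$ tips, add the triple consisting of its three copies. The color classes are $X,Y,Z$. A perfect matching yields a cover as above in the first copy. Conversely, such a cover can be used in all three copies, and the added triples then cover the unused tips.
\end{proof}

We next encode 3DM by two agents and a partition of the objects. A third agent will enforce the partition later. An assignment \emph{bisects} a set if agents 1 and 2 each get exactly half of it.

\begin{lemma}\label{lem:core}
From a 3DM instance one can construct in polynomial time a set $F$ of $8|T|$ objects, strict orders $F^{(1)}$ and $F^{(2)}$ on $F$ for agents 1 and 2, and a partition of $F$ into groups $F_1,\dots,F_r$ of even size, with the following properties.
\begin{enumerate}
\item If there is a perfect matching, some complete EF assignment of $F$ to the two agents bisects every group and results from sequential picking.
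\item If some complete EF assignment of $F$ to the two agents bisects every group, there is a perfect matching.
\end{enumerate}
\end{lemma}
\begin{proof}
Each triple $t$ has a block of eight objects. The agents list the blocks in the same order, and they rank the block of $t$ as follows:
\begin{align*}
1:&\quad a_t,\ x_t,\ s_t,\ b_t,\ a'_t,\ z_t,\ y_t,\ b'_t\\
2:&\quad b_t,\ x_t,\ z_t,\ a_t,\ b'_t,\ s_t,\ y_t,\ a'_t.
\end{align*}
Call $a_t,a'_t$ \emph{$a$-objects} and $b_t,b'_t$ \emph{$b$-objects}. Let $\deg(v)$ be the number of triples containing the element $v$. The groups are the following.
\begin{itemize}
\item For $v\in X$: all $x_t$ with $v\in t$, together with $\deg(v)-1$ $a$-objects and one $b$-object.
\item For $v\in Y$: all $y_t$ with $v\in t$, together with $\deg(v)-1$ $a$-objects and one $b$-object.
\item For $v\in Z$: all $z_t$ with $v\in t$, together with $\deg(v)-1$ $b$-objects and one $a$-object.
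\item One further group: all $s_t$, together with $|T|-\mu$ $b$-objects and $\mu$ $a$-objects.
\end{itemize}
This calls for exactly $2|T|$ $a$-objects and $2|T|$ $b$-objects, which we distribute arbitrarily.

Consider a complete EF assignment $p$. Applying Lemma~\ref{lem:block} to the first and last objects of each block shows that agent 1 gets all $a$-objects and agent 2 gets all $b$-objects. Hence $p$ bisects all groups if and only if the following holds.
\begin{quote}
$(*)$ Each $v\in X$ lies in exactly one triple $t$ with $x_t\in p(1)$, each $v\in Y$ in exactly one with $y_t\in p(1)$, and each $v\in Z$ in exactly one with $z_t\in p(2)$. Exactly $\mu$ triples have $s_t\in p(2)$.
\end{quote}

For (ii), suppose that $s_t\in p(2)$. Agent 1's initial segment $\{a_t,x_t,s_t,b_t\}$ forces $x_t\in p(1)$. Agent 2's initial segment $\{b_t,x_t,z_t,a_t\}$ then forces $z_t\in p(2)$. Agent 2 now has four objects of the block, so $y_t\in p(1)$. By $(*)$, the $\mu$ triples with $s_t\in p(2)$ are therefore disjoint.

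For (i), let the agents pick block by block as follows, with subscripts omitted:
\[
\begin{array}{lll}
 & \text{turns} & \text{objects picked}\\
t\text{ in the matching} & 1,2,1,2,2,2,1,1 & a,b,x,z,b',s,a',y\\
t\text{ not in the matching}\quad & 1,2,2,1,1,1,2,2\quad & a,b,x,s,a',z,b',y.
\end{array}
\]
Agent 1 gets $\{a,a',x,y\}$ in the first case and $\{a,a',s,z\}$ in the second. In both cases each agent gets the objects in positions 1 and 5 of his own order of the block, one object from positions 2--3, and one from positions 6--7. So the assignment is EF, and it satisfies $(*)$.
\end{proof}

\begin{proposition}\label{prop:gap}
Fix $n\ge3$. From a 3DM instance and an integer $M\ge1$ one can construct, in time polynomial in $|T|+M$, a strict profile with $n$ agents and $m=n(8|T|+1+M)$ objects that has the following properties.
\begin{enumerate}
\item If there is a perfect matching, there is a complete EF assignment. For $n\ge4$ it can be chosen Pareto optimal.
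\item If there is no perfect matching, every EF assignment has depth at most $36|T|$.
\end{enumerate}
\end{proposition}
\begin{proof}
We treat $n=3$ and $n=4$ together and add further agents at the end. When $n=3$, omit agent 4, the set $G$, and the objects $\ell_t$ and $j_u^4$.

\medskip\noindent\emph{Construction.}
Take $F$ and its groups from Lemma~\ref{lem:core}. Put $\kappa=4|T|=|F|/2$ and $K=\kappa+1$, so that $K$ is odd. Add sets $D$, $G$ and $E=E_1\cup\dots\cup E_r$ of $\kappa$ objects each, where $|E_u|=|F_u|/2$. Add one more object $e$.

The \emph{chain} $C$ consists of objects $g_t,h_t,\ell_t$ for $1\le t\le K$. The \emph{chain agents} are 1, 2 and 4. Each chain agent $i$ has an order $C^{(i)}$ on $C$ that consists of rows $t=1,\dots,K$. Row $t$ is
\[
\begin{array}{c|l|l}
\text{agent} & n=3 & n=4\\ \hline
1 & g_t,\ h_t & g_t,\ h_t,\ \ell_t\\
2 & h_t,\ g_{t-1} & h_t,\ g_{\sigma(t)},\ \ell_t\\
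4 & & \ell_t,\ g_{\tau(t)},\ h_t
\end{array}
\]
where $g_0$ means $g_K$, and $\sigma,\tau$ are the permutations of $\{1,\dots,K\}$ given by
\[\sigma=(2\ 3)(4\ 5)\cdots(K-1\ \,K),\qquad \tau=(1\ 2)(3\ 4)\cdots(K-2\ \,K-1).\]
For $t\ge2$, every $g$-object in a row numbered $t$ has index at least $t-1$, and $g_{t-1}$ occurs in row $t$ of agent 2 or agent 4.

The \emph{reserve} $J$ consists of $M$ rows of $n$ objects. All agents list these rows in the same order. Agents 1 and 3 rank row $u$ as $j_u^1,j_u^3,j_u^2,j_u^4$. An agent $i\in\{2,4\}$ ranks it likewise, except that he moves $j_u^i$ to the front. Call the resulting orders $J^{(i)}$.

In the following profile, a set without a superscript is listed in a fixed strict order that is the same for all agents:
\begin{align*}
\pref_1:&\quad F^{(1)},\ D,\ G,\ C^{(1)},\ E,\ e,\ J^{(1)}\\
\pref_2:&\quad F^{(2)},\ D,\ G,\ C^{(2)},\ E,\ e,\ J^{(2)}\\
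\pref_3:&\quad D,\ g_1,\dots,g_\kappa,\ h_1,\dots,h_\kappa,\ E_1,F_1,\dots,E_r,F_r,\ e,\ h_K,\ G,\ \ell_1,\dots,\ell_K,\ J^{(3)},\ g_K\\
\pref_4:&\quad G,\ F,\ D,\ C^{(4)},\ E,\ e,\ J^{(4)}.
\end{align*}
The set $Q=O\setminus J$ has $n(2\kappa+1)\le36|T|$ objects.

\medskip\noindent\emph{Proof of (i).}
Split $F$ as in Lemma~\ref{lem:core}(i). Give all $g_t$ to agent 1, all $h_t$ to agent 2, $D\cup E\cup\{e\}$ to agent 3, and $G$ and all $\ell_t$ to agent 4. Give $j_u^i$ to agent $i$. Each agent gets $2\kappa+1$ objects of $Q$ and $M$ objects of $J$.

Consider a chain agent. Within $F\cup D\cup G$, every agent gets $\kappa$ objects. Agents 1 and 2 do not envy each other there, and in every other comparison the chain agent ranks his own $\kappa$ objects first. Each of his rows in $C$ and in $J$ begins with his own object and contains at most one object of any other agent. When he reaches $E\cup\{e\}$, he already has $2\kappa+1$ objects. So he envies nobody.

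For agent 3, the set $D$ offsets $g_1,\dots,g_\kappa$ and $h_1,\dots,h_\kappa$. Each $E_u$ offsets the bisected group $F_u$, and $e$ offsets $h_K$. He has $2\kappa+1$ objects before he reaches any object of agent 4. On entering $J$ he is level with agents 2 and 4, and one object ahead of agent 1 because $g_K$ comes last. This lead offsets the fact that $j_u^1$ precedes $j_u^3$ in each row. Hence the assignment is EF.

For $n=4$ the assignment results from sequential picking. Agents 1 and 2 pick $F$, then agent 3 picks $D$ and agent 4 picks $G$. Next, for $t=1,\dots,K$, agents $1,2,4$ pick $g_t,h_t,\ell_t$ in this order. Each takes his best remaining object, because the $g$-objects in rows before $t$ have index at most $t$. Then agent 3 picks $E\cup\{e\}$. Finally, the agents pick each row of $J$ in the order $1,3,2,4$. So the assignment is Pareto optimal.

\medskip\noindent\emph{Proof of (ii).}
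Let $p$ be an EF assignment of depth greater than $36|T|$. Then $p(1)$ meets $J$. We derive a perfect matching in four steps.

\smallskip\noindent\emph{Step 1: agent 1 gets $g_K$.}
Suppose not, and write $\Delta(S)=|p(1)\cap S|-|p(3)\cap S|$. Let $J'$ be a prefix, possibly empty, of $J^{(1)}=J^{(3)}$. Then $Q\cup J'$ is an upper set of agent 1, and $(Q\cup J')\setminus\{g_K\}$ is an upper set of agent 3. Since $\Delta(\{g_K\})\le0$,
\[0\le\Delta(Q\cup J')\le\Delta\bigl((Q\cup J')\setminus\{g_K\}\bigr)\le0.\]
So $\Delta(Q\cup J')=0$ for every prefix $J'$. Comparing consecutive prefixes shows that agent 1 gets no object of $J$, a contradiction.

\smallskip\noindent\emph{Step 2: $g_t\in p(1)$, $h_t\in p(2)$ and $\ell_t\in p(4)$ for all $t$.}
We use downward induction on $t$. Assume that $g_t,\dots,g_K\in p(1)$, and that $h_{t'}\in p(2)$ and $\ell_{t'}\in p(4)$ for all $t'>t$. For $t=K$ this is Step 1. In each order $C^{(i)}$, every row after row $t$ then contains exactly one object of each chain agent. Since $C$ is a common block of any two chain agents, Lemma~\ref{lem:block} gives the following.
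\begin{quote}
$(\dagger)$ In any suffix of his own row $t$, a chain agent holds no more objects than any other chain agent.
\end{quote}
Agent 1 holds $g_t$. By $(\dagger)$, the other objects of his row $t$ go one to each of the other chain agents. For $n=3$ this gives $h_t\in p(2)$. For $n=4$, the object $\ell_t$ ends row $t$ of agent 2, so $\ell_t\notin p(2)$ by $(\dagger)$. Hence $h_t\in p(2)$ and $\ell_t\in p(4)$.

Agents 2 and 4 thus each hold an object of their own row $t$. By $(\dagger)$, agent 1 holds an object of each of these rows, and it can only be the $g$-object. If $t\ge2$, this gives $g_{t-1}\in p(1)$, and the induction continues.

\smallskip\noindent\emph{Step 3: agents 1 and 2 receive all of $F$.}
Agent 3's upper set $D\cup\{g_1,\dots,g_\kappa\}$ contains $\kappa$ objects of agent 1 outside $D$. Hence $D\subseteq p(3)$. Now $F\cup D$ is an upper set of agents 1 and 2, so each of them gets at least $\kappa$ objects of $F$. As $|F|=2\kappa$ and both agents rank $F$ first, $p$ induces a complete EF assignment of $F$ to these two agents.

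\smallskip\noindent\emph{Step 4: every group is bisected.}
Let $S_u=F_1\cup\dots\cup F_u$, and consider the upper set of agent 3 that ends with $F_u$. Agent 3 holds at most $|D|+|E_1|+\dots+|E_u|=\kappa+|S_u|/2$ of its objects. An agent $i\in\{1,2\}$ holds at least $\kappa+|p(i)\cap S_u|$ of them. So each of the two gets at most half of $S_u$, and by Step 3 exactly half. This holds for every $u$, so each $F_u$ is bisected. Lemma~\ref{lem:core}(ii) now gives a perfect matching.

\medskip\noindent\emph{More agents.}
For $n\ge5$, start from the four-agent profile. For each further agent, add $2\kappa+1+M$ new objects, which he ranks above everything else. Agents $1,\dots,4$ append all new objects to their lists in a common strict order. By Lemma~\ref{lem:block}, they get no new object in an EF assignment. So every EF assignment restricts to an EF assignment of the same depth in the four-agent profile, and (ii) holds. For (i), let the further agents pick their own new objects first and continue as before. The outcome is EF and results from sequential picking.
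\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a formula, apply Lemma~\ref{lem:3dm} and Proposition~\ref{prop:gap}. Run the supposed algorithm for at most its polynomial time bound. Accept if it outputs an EF assignment with more than $36n|T|$ allocated objects. An unsatisfiable formula is never accepted. A satisfiable formula is accepted provided that $\varphi(m)>36n|T|$. For $n\ge4$, this uses the guarantee only on profiles that admit an EF and Pareto optimal assignment. It remains to choose $M$. Formulas of bounded size can be decided directly.

For (i), take $M=|T|^{\lceil2/\varepsilon\rceil}$. Then $\varphi(m)\ge|T|^2>36n|T|$ for large $|T|$, and the procedure decides satisfiability in polynomial time.

For (ii), fix $\delta>0$ and take $M=2^{\lceil\delta|T|\rceil}$. Then $\log_2m\ge\delta|T|$, so $\varphi(m)>36n|T|$ for large $|T|$. Since $|T|=11\lambda$, the procedure takes time $2^{\beta\delta\lambda}\lambda^{O(1)}$, where $\beta$ does not depend on $\delta$. Choosing $\delta<\delta_0/\beta$ contradicts ETH.
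\end{proof}

\section{Limits on efficiency}

We now prove the three parts of Theorem~\ref{thm:other}.

\begin{proof}[Proof of Theorem~\ref{thm:other}(i)]
Consider Example~\ref{ex} and its EF assignment $p^*=(\{a,a'\},\{b,b'\},\{c,c'\})$. It is not LPO, because agents 1 and 2 both gain by exchanging $a'$ and $b'$. We show that $p^*$ contains every EF assignment.

An EF assignment of depth 2 is complete, so each agent gets his top object and nobody gets his bottom object. Hence $c'$ goes to agent 3. Agent 3's upper set $\{c,a,b'\}$ prevents $b'$ from going to agent 1. So the assignment is $p^*$.

At depth 1, each agent gets his favorite among the three allocated objects. If $c$ is allocated, it goes to agent 3, and agents 1 and 2 must get $a$ and $b$. Otherwise $a$ is not allocated either, since it would be the favorite of both 1 and 3. The same argument then excludes $b'$. The remaining objects $a',b,c'$ go to agents $1,2,3$. Thus $p^*$ is the only maximal EF assignment.

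For $n>3$, add two new objects for each further agent. He ranks these first, then the six old objects as agent 1 does, and then the other new objects. Agents $1,2,3$ append the new objects in a common strict order, so by Lemma~\ref{lem:block} they get none of them. Extend $p^*$ by giving each further agent his own two objects; this is EF. At depth 1, a further agent cannot hold an old object, since he and agent 1 rank those identically. To avoid envying agent 1 he must therefore hold one of his own two objects. So every EF assignment of depth at most 1 is contained in the extended $p^*$. One of depth 2 agrees with $p^*$ on agents $1,2,3$ and is not LPO.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(ii)]
For $n\ge4$, use Proposition~\ref{prop:gap} with $M=36|T|$ and recall that Pareto optimal assignments are complete. For $n=3$, use only the objects $F\cup E$, with
\[\pref_1:\ F^{(1)},E\qquad\quad \pref_2:\ F^{(2)},E\qquad\quad \pref_3:\ E_1,F_1,\dots,E_r,F_r.\]
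If there is a perfect matching, let agents 1 and 2 pick $F$ as in Lemma~\ref{lem:core}(i), and then let agent 3 pick $E$. The outcome is EF and Pareto optimal.

Conversely, consider a complete EF assignment. By Lemma~\ref{lem:block}, agents 1 and 2 get nothing from $E$. Every agent gets $\kappa$ objects, so $p(3)=E$. Since agent 3 is not envious, each of the others gets at most half, and hence exactly half, of every set $F_1\cup\dots\cup F_u$. By Lemma~\ref{lem:core}(ii) there is a perfect matching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(iii)]
\citet{Fiala03} proved that it is NP-complete to decide whether a partial coloring of the edges of a cubic bipartite graph with colors $1,2,3$ extends to a proper 3-edge-coloring. We may assume that the partial coloring is proper. Let the two sides be $u_1,\dots,u_r$ and $v_1,\dots,v_r$, and let $\Gamma(w)$ be the set of edges at a vertex $w$. For a color $i$, let $A_{i,s}$ consist of the edges in $\Gamma(u_s)$ that are uncolored or have color $i$. This set is nonempty.

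The objects are the edges, together with sets $P_1,\dots,P_r$ of $n-3$ dummies each. An agent $i\le3$ has the indifference classes
\[A_{i,1},\ \ \Gamma(u_1)\setminus A_{i,1},\ \ \dots,\ \ A_{i,r},\ \ \Gamma(u_r)\setminus A_{i,r},\]
with empty classes omitted, followed by the dummies in a common strict order. Agents $4,\dots,n$ share the preference $P_1,\Gamma(v_1),\dots,P_r,\Gamma(v_r)$, in which each $P_s$ is an indifference class and the edges are strictly ordered. There are at least two such agents.

By Lemma~\ref{lem:block}, in an EF assignment each agent $i\le3$ gets no dummy and at most one edge of each $\Gamma(u_s)$. Each other agent gets no edge and at most one dummy of each $P_s$. Call an assignment \emph{ideal} if each agent $i\le3$ gets one edge of every $A_{i,s}$ and each other agent gets one dummy of every $P_s$. An ideal assignment is complete, and it Pareto dominates every EF assignment that is not ideal.

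The ideal assignments induce exactly the edge colorings that extend the partial coloring and are proper at every $u_s$. In an ideal assignment, agents $1,2,3$ envy nobody, and the other agents do not envy each other. So it is EF if and only if, for every $s$, each color occurs at most $s$ times among the $3s$ edges of $\Gamma(v_1)\cup\dots\cup\Gamma(v_s)$. This holds exactly when the coloring is proper at every $v_s$.

If the partial coloring extends, every EF assignment that no EF assignment Pareto dominates is therefore ideal. Otherwise no EF assignment is ideal. Computing an undominated EF assignment thus decides the coloring problem.
\end{proof}

\section{Discussion}

For any fixed number of agents, allocation in rounds still produces a maximal EF assignment, and under strict preferences an undominated one. With two agents, the rounds can also be made to find a complete EF assignment whenever there is one. With three, assuming ETH, no polynomial-time method can promise asymptotically more than is obtained by planning $O(\log m)$ rounds exhaustively.

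With $k=0$, MAL runs in time $2^{O(n\log n)}m^2\log m$, so finding a maximal EF assignment is fixed-parameter tractable in $n$. The hardness theorem of \citet{Aziz14} for unbounded $n$ concerns algorithms that also return a complete assignment when possible. That extra requirement is not needed.

\begin{theorem}
If $n$ is part of the input, it is NP-hard to compute a maximal EF assignment, even under strict preferences.
\end{theorem}
\begin{proof}
Deciding whether a strict profile has a complete EF assignment is NP-complete even when $m=2n$ \citep{BEL10}. We may assume that the agents' top objects $a_1,\dots,a_n$ are distinct. Let $R$ be the set of the other $n$ objects. Add objects $a_0$ and $w$, which every old agent ranks second and last, respectively. Add an agent 0 with the strict preference $a_0,a_1,\dots,a_n,w,R$.

A complete EF assignment of the new profile gives $a_i$ to each agent $i$ and gives $w$ to agent 0. So it restricts to a complete EF assignment of the old profile. Conversely, giving $\{a_0,w\}$ to agent 0 extends any complete EF assignment of the old profile to one of the new profile.

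Suppose such assignments exist, and consider an EF assignment of depth 1. If it allocates $a_0$, then every agent $i$ gets $a_i$, and it is contained in every complete EF assignment. Otherwise it allocates no $a_i$ at all, since every allocated $a_i$ goes to agent $i$ and agent 0 would be envious. Adding $a_i$ to the allocation of each agent $i\ge0$ then preserves EF. Hence every maximal EF assignment is complete, and computing one decides the original problem.
\end{proof}

Two cases remain open. We do not know the complexity of finding an undominated EF assignment for three or four agents with weak preferences. We also do not know whether the logarithmic barrier holds for three agents when an EF and Pareto optimal assignment is promised. Our three-agent chain forces an inefficient allocation, and the fourth agent is used only to avoid this.

\end{document}
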